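# A Fejér–Lebesgue theorem for autoregressive approximation, and universal consistency of the order-averaged density estimator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $f_k$ be the autoregressive (Bernstein–Szegő) density of order $k$ fitted to a probability measure on the circle, and let $f$ be the density of the absolutely continuous part of that measure. For every measure with infinite support, we prove that $p^{-1}(f_0+\dots+f_{p-1})\to f$ almost everywhere on $\{f>0\}$. The same average, computed from $n$ independent observations, is strongly $L^1$-consistent for every density when $p\to\infty$ and $p/n\to0$. For nonrandom orders and any nonuniform density, both conditions are necessary. Without averaging, no choice of order is $L^1$-consistent for a density that vanishes on an arc.

*Key words and phrases.* Density estimation, universal consistency, orthogonal polynomials on the unit circle, Schur algorithm, Cesàro summability, equidistribution.

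## 1. Introduction

Let $\mu$ be a probability measure on the circle $\mathbb R/2\pi\mathbb Z$. Densities and $L^1$ norms refer to $dm=dx/2\pi$, and $|E|$ is the length of a set $E$. If $\mu$ has more than $k$ support points, let $\Phi(z)=1+c_1z+\dots+c_kz^k$ minimize $\int|\Phi(e^{ix})|^2d\mu$, with minimum $\sigma_k^2$. The normal equations are those of Yule and Walker. The autoregressive density of order $k$ is

$$f_k[\mu](x)=\sigma_k^2\,|\Phi(e^{ix})|^{-2}=|\varphi_k(e^{ix})|^{-2},\tag{1.1}$$

where $\varphi_k$ is the $k$th orthonormal polynomial of $\mu$. It is a probability density, and its Fourier coefficients agree with those of $\mu$ up to order $k$.

Carmichael (1978) estimated a density $f$ by $f_p[\hat\mu_n]$, where $\hat\mu_n$ is the empirical measure of a sample. He proved uniform consistency as $p\to\infty$ with $p^3/n\to0$, for sufficiently smooth $f$ bounded away from zero and infinity. Berk (1974) had used the same growth condition for time series.

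Later work weakened the conditions under which (1.1) approximates $f$. Máté, Nevai and Totik (1987) obtained $L^1$ convergence for absolutely continuous $\mu$ with $f>0$ a.e. Khrushchev (2001) showed that, for nonsingular $\mu$, the associated Schur approximants converge in $L^2$ exactly when the Verblunsky coefficients tend to zero. When $\log f$ is integrable, Máté, Nevai and Totik (1991) proved that the *harmonic* means of the $f_k$ converge to $f$ a.e. See Bessonov (2021) and Bessonov and Nicolau (2026) for further Cesàro asymptotics in that class. Harmonic means do not recover a general density, because their limit involves the equilibrium measure of the support (compare Totik (2000)).

Here we study the *arithmetic* means

$$\bar f_p[\mu]=\frac1p\sum_{k=0}^{p-1}f_k[\mu].\tag{1.2}$$

Our main result, Theorem 4.6, is that $\bar f_p[\mu]\to f$ a.e. on $\{f>0\}$ for every $\mu=f\,dm+\mu_s$ with infinite support. No positivity, Szegő or regularity condition is needed. We make no pointwise claim on $\{f=0\}$. Theorem 6.1 shows that $\bar f_p[\hat\mu_n]$ is strongly $L^1$-consistent for every density if $p\to\infty$ and $p/n\to0$. With its converse, Theorem 6.2, this is the autoregressive counterpart of Devroye's (1983) theorem for kernel estimators.

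The ratio $f_k(x)/f(x)$ is the Poisson kernel evaluated at a point $b_k(x)$ of the unit disc. These points need not approach the origin, but we prove that they equidistribute in angle for almost every $x$ with $f(x)>0$. Equidistribution can fail at a point where $f$ is positive and analytic, so a Lebesgue point argument cannot prove it. Instead we bound the measure of the exceptional set at each scale and show that the bounds are summable.

Breimesser and Pearson (2000) and Remling (2011) have related value distribution results in which the average is over $x$ rather than $k$. Marcinkiewicz and Zygmund (1941) found a circular structure for partial sums of power series, and we use the classical device of sawtooth regions. Lemma 5.1 is a varying-measure form of the local universality theorem of Eichinger, Lukić and Simanek (2021), with a perturbation bound as in Avila, Last and Simon (2010).

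Throughout, $C$ and $c$ denote positive absolute constants, unless they carry primes or subscripts.

## 2. Limitation of the autoregressive method with a single order

We write $\zeta=x+iy$ and $z=e^{i\zeta}$, and regard functions of $z$ in the unit disc $\mathbb D$ as periodic functions of $\zeta$. For a finite Blaschke product $u$ and real $x_0$, Julia's lemma gives

$$1-|u(\zeta)|\le |u'(x_0)|\,|\zeta-x_0|^2/y .\tag{2.1}$$

**Theorem 2.1.** *Let the density $f$ vanish on an open arc $U$. There is $c_f>0$ such that $\|f_p[\mu]-f\|_1\ge c_f$ for every probability measure $\mu$ with $\mu(U)=0$ and every $p$ for which $f_p[\mu]$ is defined.*

In particular $f_p[\hat\mu_n]$ is inconsistent, even if $p$ is chosen with knowledge of $f$.

**Proof.** Suppose that $f_p[\mu]\to f$ in $L^1$ and a.e. along a sequence of pairs $(\mu,p)$. If $p$ is constant along a subsequence, the trigonometric polynomials $1/f_p$ stay bounded at $2p+1$ points, hence uniformly. Then $f$ is bounded below, which is false. So $p\to\infty$.

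Let $\varphi_p^*$ be the reversed polynomial, which has no zero in $\overline{\mathbb D}$, and put $B_p=\varphi_p/\varphi_p^*$. On the circle $f_pB_p=z^p/(\varphi_p^*)^2$, whose Fourier coefficients of index less than $p$ vanish. Every weak-* limit $B\in H^\infty$ of $B_p$ therefore satisfies $fB=0$, so $B=0$. Hence $B_p\to0$ inside the disc.

Let $\xi$ be the midpoint of $U$ on the unit circle, at distance $d$ from the complement of $U$. With $K(z,\xi)=\sum_{j<p}\overline{\varphi_j(\xi)}\varphi_j(z)$, the Christoffel–Darboux formula reads

$$(1-\bar\xi z)K(z,\xi)=\overline{\varphi_p^*(\xi)}\varphi_p^*(z)-\overline{\varphi_p(\xi)}\varphi_p(z).$$

It gives $|B_p'(\xi)|=K(\xi,\xi)/|\varphi_p(\xi)|^2$. Taking norms in $L^2(\mu)$ gives $d^2K(\xi,\xi)\le4|\varphi_p(\xi)|^2$. So $|B_p'(\xi)|\le4/d^2$, and (2.1) contradicts $B_p\to0$. □

## 3. Approximation theory interpretation of the averaged method

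For $w\in\mathbb D$ put

$$\Pi(w)=\frac{1-|w|^2}{|1-w|^2},\qquad \lambda(w)=\frac{1+|w|^2}{1-|w|^2}.$$

Thus $\lambda(w)$ is the hyperbolic cosine of the hyperbolic distance from $0$ to $w$. Define

$$F(\zeta)=\int\frac{e^{it}+z}{e^{it}-z}\,d\mu(t),\qquad S=\frac{F-1}{F+1}.$$

By Fatou's theorem, $S$ has nontangential limits $S(x)$ a.e., and $f=\Pi(S)$ a.e. Up to a null set, $\{f>0\}=\{|S|<1\}$.

Let $\alpha_k$ be the Verblunsky coefficients of $\mu$, and define Möbius maps by

$$M_0(\zeta;w)=w,\qquad M_{k+1}(\zeta;w)=M_k\Big(\zeta;\;z\,\frac{w+\alpha_k}{1+\bar\alpha_kw}\Big).$$

Put $a_k(x)=M_k(x;0)$. Geronimus' theorem and the Bernstein–Szegő formula (Simon (2005), Theorems 3.1.4 and 1.7.8) say that, if $\mu$ has more than $k$ support points,

$$S(\zeta)=M_k(\zeta;S_k(\zeta))\ \text{ with }\ |S_k(\zeta)|\le e^{-y},\qquad f_k(x)=\Pi(a_k(x)).\tag{3.1}$$

For $s\in\mathbb D$, let $A_s$ be the unique automorphism of $\mathbb D$ that fixes $1$ and sends $s$ to $0$. Explicitly,

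$$A_s(w)=\frac{1-\bar s}{1-s}\cdot\frac{w-s}{1-\bar sw},\qquad \Pi(w)=\Pi(s)\,\Pi(A_sw).\tag{3.2}$$

*Centering at $s$* means replacing $M_k,S,a_k$ by $A_s\circ M_k$, $A_s\circ S$, $A_s\circ a_k$. The following notation is used with or without centering.

- $\Lambda_k(x)=\sum_{j<k}\lambda(a_j(x))$.
- $r_k(\zeta)$ is the radius of the disc $M_k(\zeta;\mathbb D)$.
- $M_k^\circ$ is $M_k(\zeta;\cdot)$ followed by the translation and positive dilation that carry this disc onto $\mathbb D$.

**Lemma 3.1.** *Let $y>0$, $|\beta|=1$ and $u(\zeta)=M_k(\zeta;\beta)$.*

*(a) $r_k/r_{k+1}=\cosh y+\lambda(M_k^\circ(0))\sinh y$. In particular $r_k\le e^{-ky}$.*

*(b) $u$ is a Blaschke product of degree $k$, $\;0<|u(\zeta)-S(\zeta)|\le2r_k(\zeta)$, and $|u'(x)|\le2\Lambda_k(x)$.*

*(c) Without centering, $\Lambda_k(x)\le 2e^{ky}\big/\big((1-e^{-2y})\,r_k(x+iy)\big)$.*

**Proof.** Put $\rho=e^{-y}$.

(a) The disc $M_{k+1}(\zeta;\mathbb D)$ is the image of $\{|w|<\rho\}$ under $M_k$. An automorphism sending $0$ to $a$ maps $\{|w|<\rho\}$ onto a disc of radius $\rho(1-|a|^2)/(1-\rho^2|a|^2)$.

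(b) The degree follows by induction. The point $u$ lies on the boundary of $M_k(\zeta;\mathbb D)$, and $S$ lies inside by (3.1). By the chain rule,

$$|u'(x)|\le\sum_{j<k}\max_{|w|=1}|\partial_wM_j(x;w)|=\sum_{j<k}\frac{1+|a_j|}{1-|a_j|}\le2\Lambda_k(x).$$

(c) Represent $M_k$ by the product over $j<k$ of the matrices

$$(1-|\alpha_j|^2)^{-1/2}\begin{pmatrix}z&0\\0&1\end{pmatrix}\begin{pmatrix}1&\alpha_j\\\bar\alpha_j&1\end{pmatrix}.\tag{3.3}$$

Let $(P_k,Q_k)$ be its bottom row and $H_k=|Q_k|^2-|P_k|^2$. Then $r_k=\rho^k/H_k$, $H_0=1$, and

$$H_{k+1}=H_k+(1-\rho^2)|P_k|^2=\rho^2H_k+(1-\rho^2)|Q_k|^2 .$$

So $Q_j$, which has degree at most $j$, has no zero in $\overline{\mathbb D}$. Factoring it gives $|Q_j(\zeta)|\ge\rho^j|Q_j(x)|$. Hence $H_k\ge(1-\rho^2)\rho^{2k}\sum_{j<k}|Q_j(x)|^2$. Finally $|Q_j(x)|^2=1/(1-|a_j|^2)\ge\lambda(a_j)/2$. □

A *nonradial monomial* is a function $g(w)=w^j\bar w^{\,l}$ with $\nu=j-l\ne0$. Suppose an automorphism $R$ satisfies $|R(\xi)-e^{i\theta}\xi|\le\varepsilon\le\frac12$ for $|\xi|=1$. The same bound then holds in $\mathbb D$, and in particular $|R(0)|\le\varepsilon$. Therefore, uniformly in $w\in\mathbb D$,

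$$\lambda(Rw)=\lambda(w)(1+O(\varepsilon)),\qquad g(Rw)=e^{i\nu\theta}g(w)+O_g(\varepsilon).\tag{3.4}$$

**Lemma 3.2.** *For each $\varepsilon>0$ there are real-valued finite linear combinations $g_\pm$ of nonradial monomials such that*

$$\lambda\cdot(g_--\varepsilon)\le\Pi-1\le\lambda\cdot(g_++\varepsilon)\quad\text{on }\mathbb D.$$

**Proof.** The function $(\Pi-1)/\lambda$ is bounded, has mean zero on every circle about $0$, and extends continuously to $\overline{\mathbb D}\setminus\{1\}$. By modifying it in a small neighborhood of $1$, we obtain a continuous majorant and a continuous minorant on $\overline{\mathbb D}$ whose circular means are uniformly small. Approximate these uniformly by real polynomials in $w,\bar w$, and subtract the circular means. □

The next lemma is an inequality of large sieve type.

**Lemma 3.3.** *Let $\lambda_k>0$, $\tau_k\in\mathbb R$ and $|c_k|\le\lambda_k$ be finite sequences, and let $\Lambda=\sum\lambda_k$. Suppose that $\sum_{\tau_k\in I}\lambda_k\le B/y$ for every interval $I$ of length $1/y$. For an integer $\nu\neq0$ put $Z_l(t)=\sum_{k<l}c_ke^{i\nu\tau_kt}$. Then, for $s>0$,*

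$$\int_{-y}^y|Z_l|^2dt\le CB\Lambda,\qquad \Big|\Big\{|t|\le y:\max_l|Z_l(t)|>2s\Big\}\Big|\le \frac{CB\Lambda}{s^2}\Big(1+\frac\Lambda s\Big).$$

**Proof.** Majorize the indicator of $[-y,y]$ by $C\big(\sin(t/2y)/(t/2y)\big)^2$. Its Fourier transform is $O(y)$ and vanishes outside $[-1/y,1/y]$. The integral is therefore at most $Cy\sum_{|\tau_j-\tau_k|\le1/y}\lambda_j\lambda_k\le CB\Lambda$.

For each integer $0\le j\le\Lambda/s$, select the first $l$ with $\sum_{k<l}\lambda_k\ge js$. Every partial sum is within $s$ of a selected one. Apply Chebyshev's inequality to the selected sums. □

## 4. Bias study

In this section $\mu=f\,dm+\mu_s$ is a fixed probability measure with infinite support. We first need an auxiliary bound on the growth of $\Lambda_k$.

**Lemma 4.1.** *Let $E$ be a measurable subset of the circle. For a.e. $x\in E$ there is $C_x<\infty$ such that $|q(x)|^2\le C_xN\int_E|q|^2dm$ for all $N\ge1$ and all trigonometric polynomials $q$ of degree at most $N$.*

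**Proof.** For a compact set $\Gamma$ of positive length, with equilibrium measure $\omega_\Gamma$, put

$$G_\Gamma(\zeta)=\int\log\Big|2\sin\frac{\zeta-t}2\Big|\,d\omega_\Gamma(t)-\log\operatorname{cap}\Gamma .$$

This function is nonnegative, subharmonic, harmonic off $\Gamma$, and zero a.e. on $\Gamma$ (see Ransford (1995)). It is even in $y$, increases with $|y|$, and equals $|y|/2+O(1)$. For a periodic subharmonic function $V$, the maximum principle gives

$$V\le a|y|/2+O(1)\ \text{ and }\ V\le b\text{ on }\Gamma\quad\Longrightarrow\quad V\le b+aG_\Gamma.\tag{4.1}$$

Since $2\partial_yG_\Gamma$ is the Poisson integral of $\omega_\Gamma$, we have $G_\Gamma(x+iy)=O(y)$ as $y\downarrow0$, for a.e. $x\in\Gamma$.

Almost all of $E$ is covered by countably many compact sets $E'$ of positive length with the following property: for some $\rho_0>0$, $|E\cap[t-\rho,t+\rho]|\ge\rho$ whenever $t\in E'$ and $\rho\le\rho_0$. Fix such a set, and a point $x\in E'$ with $G_{E'}(x+iy)\le B_xy$ for $0<y\le1$. By equivalence of norms in finite dimension we may take $N\ge1/\rho_0$.

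Normalize so that $N\int_E|q|^2dm=1$. With an integer $s$ and a constant $B$ to be chosen, put

$$\tilde q(t)=q(t)\Big(\frac{\sin(N(t-x)/2)}{N\sin((t-x)/2)}\Big)^{2s},\qquad\Gamma=\{t:|\tilde q(t)|\le B\}.$$

Let $t\in E'$ with $|t-x|\le\pi$, and put $R=1+N|t-x|$. By Chebyshev's inequality, the part of $E\setminus\Gamma$ within $1/N$ of $t$ has length at most $\rho_1/2$, where $\rho_1=C_sB^{-2}R^{-4s}/N$. Hence $|\Gamma\cap[t-\rho,t+\rho]|\ge\rho/2$ for $\rho_1\le\rho\le1/N$.

A subset of $[t-\rho,t+\rho]$ of this length has harmonic measure at least $c$ in the disc $|\zeta-t|<2\rho$, seen from any point of $|\zeta-t|\le\rho$. (Compare with the Green potential of Lebesgue measure on the subset.) So the maximum of $G_\Gamma$ on the smaller disc is at most $1-c$ times its maximum on the larger one. Iterate this, and then use monotonicity in $|y|$ and Harnack's inequality. For an absolute $\kappa>0$ we get

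$$G_\Gamma(t)\le C(N\rho_1)^\kappa\max_{|\zeta-t|\le1/N}G_\Gamma\le C(N\rho_1)^\kappa R^2\,G_\Gamma(x+i/N).$$

Choose $s$ with $4s\kappa\ge2$, and then $B$ large. This gives $G_\Gamma\le\frac12G_\Gamma(x+i/N)$ on $E'$. By (4.1) for the set $E'$,

$$G_\Gamma(x)\le G_\Gamma(x+i/N)\le2G_{E'}(x+i/N)\le2B_x/N.$$

Applying (4.1) to $\log|\tilde q|$ now gives $|q(x)|=|\tilde q(x)|\le Be^{4(s+1)B_x}$. □

**Corollary 4.1.1.** *For a.e. $x$ with $f(x)>0$, $\Lambda_N(x)=O(N)$.*

**Proof.** The sum $\sum_{k<N}1/\Pi(a_k)=\sum_{k<N}|\varphi_k|^2$ at $x$ is the maximum of $|q(x)|^2/\int|q|^2d\mu$ over polynomials of degree less than $N$. By Lemma 4.1 for the sets $\{f\ge1/j\}$, it is $O(N)$ a.e. on $\{|S|<1\}$. Changing every $\alpha_k$ to $-\alpha_k$ changes the signs of $S$ and $a_k$, so the same holds for $\sum_{k<N}1/\Pi(-a_k)$. Finally, $1/\Pi(w)+1/\Pi(-w)=2\lambda(w)$. Centering changes $\lambda$ by a bounded factor. □

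The next three lemmas are proved under the following conditions.

**Conditions A.** *$E\subset\mathbb R$ is compact and $C_0\ge1$. The numbers $\delta$ and $y_0\le1/32$ are negative powers of $2$, and $\delta$ is sufficiently small in terms of $C_0$. After centering at some point, $\Lambda_k\le C_0k$ on $E$ for all $k$, and*

$$|S|\le\delta\quad\text{on}\quad\Omega=\{x+iy:\operatorname{dist}(x,E)\le30y,\ 0<y\le30y_0\}.$$

Constants $C',c'$ may depend on $C_0$. Constants $C''$ may depend on $\mu$ and on all the data in Conditions A. The parameter $N$ runs through the powers of $2$ for which $h=\delta/N<y_0$, and no constant depends on $N$.

Choose a smooth function $0\le\chi\le1$ on the upper half-plane, with $|\nabla^j\chi|\le Cy^{-j}$ for $j=1,2$, such that

- $\chi=1$ on $\{\operatorname{dist}(x,E)\le3y,\ y\le2y_0\}$;
- $\chi=0$ outside $\{\operatorname{dist}(x,E)\le4y,\ y\le3y_0\}$.

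For a half-open dyadic interval $I$ let $W_I=\bar I\times[|I|/2,|I|]$. Let $\mathcal I$ be the family of those $I$ for which $W_I$ meets the support of $\chi$. These boxes lie in $\Omega$. Let $\mathcal E\subset\mathcal I$ consist of those $I$ for which $\nabla\chi\not\equiv0$ on $W_I$. With $\varepsilon_I=|I|\max_{W_I}|S'|$, we have

$$\sum_{I\in\mathcal E}|I|<\infty,\qquad\sum_{I\in\mathcal I}|I|\,\varepsilon_I^2<\infty.\tag{4.2}$$

For the first sum, if $I\in\mathcal E$ and $|I|\le y_0$, every point of $I$ is at distance between $|I|/2$ and $5|I|$ from $E$. So these intervals have bounded overlap. The second sum is finite by the mean value inequality and the finiteness of $\iint y|S'|^2\,dx\,dy$ over a period, which holds because $S$ is bounded.

Call a dyadic interval $J$ *admissible* if it meets $E$ and $h\le|J|\le y_0$. With $d(I,J)=|I|+|J|+\operatorname{dist}(I,J)$, put

$$e(J)=\varepsilon_J+\sum_{I\in\mathcal E}\frac{N|I|^2|J|^2}{d(I,J)^3}+\sum_{I\in\mathcal I}\frac{\min(1,N|I|)\,\varepsilon_I\,|I|\,|J|^2}{d(I,J)^3}.\tag{4.3}$$

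An admissible $J$ is *good* if $|J|<y_0$ and $e(J)\le\delta(h/|J|)^{1/4}$. Otherwise it is *bad*.

**Lemma 4.2.** *Under Conditions A, the number $n_N$ of bad intervals satisfies $\sum_Nn_N/N<\infty$.*

**Proof.** Split the first sum in (4.3) as $e_1+e_2$, according as $N|I|\ge1$ or $N|I|<1$. Call the second sum $e_3$. Write $\ell=|I|$, $y=|J|$ and $L=Ny\ge\delta$. Then

$$n_N\le C''\Big(1+\sum_J\big(L^{1/4}e_1\big)^{1/2}+\sum_JL^{1/4}e_2+\sum_JL^{1/2}(e_3^2+\varepsilon_J^2)\Big).$$

For $a>1$ we have $\sum_{|J|=y}d(I,J)^{-a}\le C_ay^{-1}\max(y,\ell)^{1-a}$. By subadditivity of the square root, an interval $I\in\mathcal E$ with $N\ell\ge1$ contributes to the first sum at most

$$CN^{1/2}\ell\sum_y(Ny)^{1/8}\max(y,\ell)^{-1/2}\le C(N\ell)^{5/8}.$$

An interval $I\in\mathcal E$ with $N\ell<1$ contributes to the second sum at most

$$CN\ell^2\sum_{y\ge h}(Ny)^{1/4}y^{-1}\le C''(N\ell)^2.$$

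After dividing by $N$ and summing over $N$, each $I\in\mathcal E$ contributes at most $C''\ell$. The total is finite by (4.2).

For the last sum let $s_\ell^2=\sum_{I\in\mathcal I,\,|I|=\ell}\ell\,\varepsilon_I^2$. For fixed $y$ and $\ell$, the kernel $y^2/d(I,J)^3$ has row and column sums at most $C\min(1,y^2/\ell^2)$, when intervals are weighted by length. Schur's test and Minkowski's inequality give

$$\Big(\sum_{|J|=y}y\,e_3(J)^2\Big)^{1/2}\le C\sum_\ell\min(1,N\ell)\min\Big(1,\frac{L^2}{(N\ell)^2}\Big)s_\ell .$$

For fixed $L$, the right side is a convolution over dyadic scales whose kernel has sum at most $C\log(2+L)$. Since $1/N=y/L$, Young's inequality gives

$$\sum_N\frac1N\sum_{|J|=L/N}L^{1/2}(e_3^2+\varepsilon_J^2)\le CL^{-1/2}\log^2(2+L)\sum_\ell s_\ell^2 .$$

By (4.2) this is finite, and it is summable over dyadic $L\ge\delta$. □

**Lemma 4.3.** *Assume Conditions A. Let $N\le k\le2N$, $|\beta|=1$, $u=M_k(\cdot;\beta)$ and $v=-\log(|u-S|/2)$. Then $|u'|\le C'N$ on $\Omega$. If $J$ is good, then on $W_J$*

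$$|\partial_xv|\le C'\delta\big(h^{1/4}y^{-5/4}+Ne^{-Ny/2}\big),\qquad|y\,\partial_yv-v|\le1.\tag{4.4}$$

**Proof.** By Lemma 3.1(b), $v$ is positive and harmonic in the upper half-plane. Applying (2.1) at a nearest point of $E$ gives $1-|u|\le C'Ny$ on $\Omega$. The Schwarz–Pick lemma then gives

$$|u'|\le\min(C'N,1/y),\qquad|S'|\le1/y\qquad\text{on }\Omega .\tag{4.5}$$

Consider

$$\gamma=-\log\Big|\frac{u-S}{1-\bar Su}\Big|=v-\log2+\log|1-\bar Su| .$$

We claim that on $\Omega$

$$0\le\gamma\le C'Ny,\qquad|\nabla\gamma|\le C'N,\qquad|\Delta\gamma|\le C|S'||u'|.\tag{4.6}$$

The last bound follows from $\Delta\gamma=-4\operatorname{Re}\big(\overline{S'}u'(1-\bar Su)^{-2}\big)$. For $Ny\le c'$ we have $|u|\ge3/4$, and the first two bounds follow from (4.5) and the identity

$$1-e^{-2\gamma}=\frac{(1-|u|^2)(1-|S|^2)}{|1-\bar Su|^2}.$$

In particular $v\le C$ at height $c'/N$ above $E$. For $Ny\ge c'$, Harnack's inequality therefore gives $v\le C'Ny$ and $|\nabla v|\le v/y\le C'N$. Also $|\nabla(\gamma-v)|\le C/y$. This proves (4.6).

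It follows that, on $W_I$ with $I\in\mathcal I$,

$$|\Delta(\chi\gamma)|\le C'\big(N|I|^{-1}\mathbf 1_{I\in\mathcal E}+\min(1,N|I|)\,\varepsilon_I|I|^{-2}\big).\tag{4.7}$$

The function $\chi\gamma$ has bounded support and bounded gradient, is $O(y)$, and satisfies $\iint y|\Delta(\chi\gamma)|<\infty$. Hence it is the Green potential of $-\Delta(\chi\gamma)$, with kernel $\mathcal G=(2\pi)^{-1}\log\big|(\zeta-\bar\zeta')/(\zeta-\zeta')\big|$. Writing $y'=\operatorname{Im}\zeta'$, we have

$$\big|\nabla_\zeta(\mathcal G/y)\big|\le\frac{Cy'}{|\zeta-\zeta'|\,|\zeta-\bar\zeta'|^2}.\tag{4.8}$$

For $|\zeta-\zeta'|\le4y$ this follows from $\mathcal G\le Cy'/|\zeta-\zeta'|$ and $|\nabla\mathcal G|\le Cy'/(|\zeta-\zeta'||\zeta-\bar\zeta'|)$. Otherwise, write $\mathcal G/y=\int_0^1(\partial_y\mathcal G)(x+ity,\zeta')\,dt$, and note that the second derivatives of $\mathcal G$ on this segment are $O(y'/|\zeta-\zeta'|^3)$.

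For $\zeta\in W_J$, the integral of the right side of (4.8) over $W_I$ is at most $C|I|^3/d(I,J)^3$. Since $\chi=1$ near $W_J$, (4.7) yields

$$|y\,\partial_x\gamma|+|y\,\partial_y\gamma-\gamma|\le2y^2|\nabla(\gamma/y)|\le C'e(J)\le C'\delta(h/y)^{1/4}.\tag{4.9}$$

It remains to pass from $\gamma$ to $v$. Lemma 3.1 gives $|u-S|\le2e^{-Ny}$. By Cauchy's estimate and (4.5), $|u'|\le|S'|+C'Ne^{-Ny/2}$ on $\Omega$. So on $W_J$, using $\varepsilon_J\le e(J)$,

$$|\nabla(v-\gamma)|\le C(|S'|+\delta|u'|)\le C'\delta\big(h^{1/4}y^{-5/4}+Ne^{-Ny/2}\big).$$

Also $|v-\gamma|\le\log2+C\delta$. Together with (4.9), this proves (4.4) for small $\delta$. □

We can now show that $M_k(x;\cdot)$ rotates almost rigidly as $x$ moves. The window may be much longer than $1/N$, and the error does not grow with its length.

**Lemma 4.4.** *Assume Conditions A. Let $J$ be admissible and $y=|J|$. Let $Y\subset E\cap J$ have diameter at most $\delta y$, and suppose that every dyadic interval $I\subset J$ with $|I|\ge h$ that meets $Y$ is good. Fix $x_0\in Y$ and put $\tau_k=-y^{-1}\log r_k(x_0+iy)$. Then, for $N\le k<2N$,*

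$$\big|M_k(x;\beta)-e^{i\tau_k(x-x_0)}M_k(x_0;\beta)\big|\le C'\delta\qquad(x\in Y,\ |\beta|=1),\tag{4.10}$$

$$c\,\lambda(a_k(x_0))\le\tau_{k+1}-\tau_k\le C/y.\tag{4.11}$$

**Proof.** Let $\theta$ be a continuous argument of $u-S$ in the upper half-plane. Then $\partial_y\theta=-\partial_xv$ and $\partial_x\theta=\partial_yv$. For $x\in Y$, the segment from $x+ih$ to $x+iy$ lies in good boxes. By (4.4), $\theta$ changes by at most $C'\delta$ along it. Also $|u(x+ih)-u(x)|\le C'Nh=C'\delta$, and $|S|\le\delta$. Hence

$$\big|e^{i\theta(x+iy)}-M_k(x;\beta)\big|\le C'\delta\qquad(x\in Y).\tag{4.12}$$

Put $\zeta_0=x_0+iy$ and compare two values $\beta\ne\beta'$. Distinct boundary points of a disc lie in distinct directions from an interior point. So the harmonic function $\theta_\beta-\theta_{\beta'}$ omits $2\pi\mathbb Z$ and stays in an interval of length $2\pi$. Its gradient at $\zeta_0$ is therefore $O(1/y)$, and so is that of $v_\beta-v_{\beta'}$. The second bound in (4.4) now gives $|v_\beta(\zeta_0)-v_{\beta'}(\zeta_0)|\le C$. Since $\max_\beta|u-S|$ lies between $r_k$ and $2r_k$,

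$$c\,r_k(\zeta_0)\le|u(\zeta_0)-S(\zeta_0)|\le2r_k(\zeta_0)\quad\text{for all }\beta.\tag{4.13}$$

Thus $v(\zeta_0)=y\tau_k+O(1)$. By (4.4), $\partial_x\theta=\tau_k+O(1/y)$ along the top of $W_J$. Integrate from $x_0$ to $x$, a distance of at most $\delta y$, and use (4.12) at both ends. This proves (4.10).

For (4.11), evaluate $M_k^\circ$ and $S_k$ at $\zeta_0$, and put $s=M_k^\circ(S_k)$ and $a=M_k^\circ(0)$. By (4.13), $|s|\le1-c$. The hyperbolic triangle inequality and (3.1) give

$$\lambda(a)\le2\lambda(s)\lambda(S_k)\le C/y.$$

By Lemma 3.1(a), $\tau_{k+1}-\tau_k=y^{-1}\log(\cosh y+\lambda(a)\sinh y)$ is therefore comparable to $\lambda(a)$.

Finally consider the automorphism $R=M_k^\circ\circ M_k(x_0;\cdot)^{-1}$, which sends $a_k(x_0)$ to $a$. By (4.12) and (4.13), for $|\xi|=1$ the vector $R(\xi)-s$ has length at least $c$ and direction within $C'\delta$ of $\xi$. Hence $R(1),R(i),R(-1)$ are separated by an absolute constant. Such automorphisms lie in a fixed compact set, so $\lambda(a)$ is comparable to $\lambda(a_k(x_0))$. □

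For $x$ with $|S(x)|<1$ put $b_k(x)=A_{S(x)}(a_k(x))$. These points do not depend on the centering. By (3.1) and (3.2),

$$f_k(x)=f(x)\,\Pi(b_k(x))\quad\text{a.e. on }\{f>0\}.\tag{4.14}$$

**Theorem 4.5.** *For a.e. $x$ with $f(x)>0$, and every nonradial monomial $g$,*

$$\sum_{k<p}\lambda(b_k(x))=O(p),\qquad\sum_{k<p}\lambda(b_k(x))\,g(b_k(x))=o(p).$$

**Proof.** The first statement is Corollary 4.1.1. Fix $g$, $\eta>0$ and $C_0$, and let $C'$ and $C''$ depend on $g$ as well. For dyadic $N$ put

$$T_N(x)=\max_{N\le l\le2N}\Big|\sum_{N\le k<l}\lambda(b_k(x))\,g(b_k(x))\Big| .$$

Let $E_0$ be the set of $x\in[-\pi,\pi]$ where $|S(x)|<1$ and $\sum_{k<p}\lambda(b_k)\le C_0p/2$ for all $p$. It suffices to show that $\limsup T_N/N\le3\eta$ a.e. on $E_0$.

Choose $\delta$ small in terms of $C_0,g,\eta$. Apply Egorov's theorem to the nontangential convergence of $S$, and partition according to the value of $S(x)$. This covers almost all of $E_0$ by countably many compact sets $E\subset E_0$ for which $|S|\le\delta$ on $\Omega$, with a suitable centering and a suitable $y_0$. On such a set $A_{S(x)}$ is within $C\delta$ of the identity. By (3.4), Conditions A hold, and replacing $b_k$ by the centered $a_k$ changes $T_N$ by at most $C'\delta N$.

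For $x\in E$, follow the dyadic intervals containing $x$ upward from length $h$. The points whose first interval is bad have total length at most $n_Nh$. To every other point assign the last interval $J$ before the first bad one. At most $2n_N$ intervals $J$ occur. Cut each into $1/\delta$ equal pieces, and let $Y$ be the set of points of one piece that are assigned to $J$.

Lemma 4.4 applies to each nonempty $Y$. By (4.10) and (3.4), for $x\in Y$,

$$T_N(x)\le\max_l\Big|\sum_{N\le k<l}\lambda(a_k(x_0))\,g(a_k(x_0))\,e^{i\nu\tau_k(x-x_0)}\Big|+C'\delta N,$$

and $C'\delta\le\eta$ by the choice of $\delta$. By (4.11), Lemma 3.3 applies with $\lambda_k=\lambda(a_k(x_0))$, an absolute constant $B$, $\Lambda\le2C_0N$ and $s=\eta N$. It gives $|\{x\in Y:T_N>3\eta N\}|\le C''_\eta/N$, whatever the length of $J$. Therefore

$$|\{x\in E:T_N(x)>3\eta N\}|\le C''_\eta\,n_N/N .$$

Lemma 4.2 and the Borel–Cantelli lemma complete the proof. □

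**Theorem 4.6.** *Let $\mu=f\,dm+\mu_s$ be any probability measure with infinite support. Then*

$$\lim_{p\to\infty}\frac1p\sum_{k=0}^{p-1}\frac1{|\varphi_k(e^{ix})|^2}=f(x)\qquad\text{for a.e. }x\text{ with }f(x)>0.$$

*If $\mu_s=0$, then also $\|\bar f_p[\mu]-f\|_1\to0$.*

**Proof.** By Lemma 3.2 and Theorem 4.5, for a.e. such $x$ and every $\varepsilon>0$,

$$\limsup_p\Big|\frac1p\sum_{k<p}\big(\Pi(b_k)-1\big)\Big|\le\varepsilon\,\limsup_p\frac1p\sum_{k<p}\lambda(b_k).$$

The last limit superior is finite. Let $\varepsilon\to0$ and use (4.14). If $\mu_s=0$, then $\|\bar f_p-f\|_1=2\int(f-\bar f_p)_+\,dm\to0$ by dominated convergence. □

**Remark.** An exceptional set can occur even where $f$ is positive and analytic. Let $\alpha_k\equiv\alpha\in(0,1)$. Then $M_1(\pi;\cdot)$ is an involution, and $f_k(\pi)$ alternates between $1$ and $(1-\alpha)/(1+\alpha)$. Near $\pi$, $S$ is the analytic fixed point of $M_1$ in $\mathbb D$, and $S(\pi)$ is the hyperbolic midpoint of $0$ and $-\alpha$. So $f(\pi)$ is the geometric mean of the two values, while $\bar f_p(\pi)$ tends to their arithmetic mean.

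## 5. Stability when the measure is estimated

We now let the measure vary with the order.

**Conditions B.** *$f$ is a probability density and $p=p_n\to\infty$. Each $\mu_n$ is a probability measure with more than $p_n$ support points. For every $y>0$, the Poisson integrals of $\mu_n$ satisfy*

$$\|\operatorname{Re}F_n(\cdot+iy/p)-f\|_1\to0.$$

Here $F_n,S_n$ belong to $\mu_n$, and $F,S$ to $f\,dm$. The maps $M_k$ and the quantities $a_k,r_k,\Lambda_k$ are those of $\mu_n$.

**Lemma 5.1.** *Fix $x$, and let $p=p_n\to\infty$. Suppose that, after a fixed centering, $S_n(x+\zeta/p)\to0$ locally uniformly in the upper half-plane, and that $\Lambda_p(x)=O(p)$. Then $\max_{k<p}\lambda(a_k(x))=o(p)$, and*

$$M_k(x+t/p;\beta)=e^{i\Lambda_k(x)t/p}M_k(x;\beta)+o(1)$$

*uniformly for $k\le p$, $|\beta|=1$ and bounded real $t$.*

**Proof.** Represent $M_k$ by a matrix $\mathbf M_k$ of determinant one, replacing $\operatorname{diag}(z,1)$ in (3.3) by $e^{i\zeta\sigma/2}$, where $\sigma=\operatorname{diag}(1,-1)$. Put $\mathbf H_j=\mathbf M_j(x)\sigma\mathbf M_j(x)^{-1}$. This matrix has upper left entry $\lambda(a_j(x))$ and norm at most $2\lambda(a_j(x))$. By induction,

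$$\mathbf W_k(\zeta):=\mathbf M_k(x+\zeta/p)\,\mathbf M_k(x)^{-1}=\prod_{j<k}\Big(\cos\frac\zeta{2p}\,\mathbf I+i\sin\frac\zeta{2p}\,\mathbf H_j\Big).\tag{5.1}$$

So $\|\mathbf W_k(\zeta)\|\le\exp(C|\zeta|\Lambda_p/p)$ for $|\zeta|\le p$. Take any $k=k_n\le p$. Pass to a subsequence along which $\mathbf W_k$ tends locally uniformly to an entire matrix function $\mathbf W$, and $\Lambda_k/p\to\tau$.

For $|\xi|=1$, let $u_\xi(\zeta)$ be the image of $\xi$ under the Möbius map $\mathbf W(\zeta)$. This function is meromorphic, unimodular on $\mathbb R$, and bounded by one in the upper half-plane. By Lemma 3.1(b) and Hurwitz's theorem it has no zeros there. Hence $u_\xi(\zeta)=\xi e^{i\kappa(\xi)\zeta}$.

Since $\mathbf W(t)$ is injective for every real $t$, $\kappa$ does not depend on $\xi$. So $\mathbf W(\zeta)=e^{i\kappa\zeta\sigma/2}$, and differentiating (5.1) at $0$ gives $\kappa=\tau$. This proves the second assertion.

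If $\lambda(a_k)/p\to\kappa'$ along a subsequence with $k<p$, it follows that $\mathbf W_k^{-1}\mathbf W_{k+1}\to e^{i\kappa'\zeta\sigma/2}$. By (5.1) this limit is affine in $\zeta$. Hence $\kappa'=0$. □

**Theorem 5.2.** *Under Conditions B, $\|\bar f_p[\mu_n]-f\|_1\to0$.*

**Proof.** We may pass to subsequences. By Kolmogorov's weak type inequality for conjugate functions, $F_n(\cdot+iy/p)\to F$ in measure for each $y>0$. Take a subsequence along which this holds a.e. for every rational $y$. By Vitali's theorem, for a.e. $x$ we have $S_n(x+\zeta/p)\to S(x)$ locally uniformly in the upper half-plane.

Let $u=M_p(\cdot;1)$, without centering. For $B>1$ put

$$Y_n=\{x:|S(x)|\le1-1/B,\ |u'(x)|\le Bp\}.$$

Since $\int|u'|\,dm=p$, the quantity $\omega(B)=\sup_n\int_{Y_n^c}f\,dm$ tends to zero as $B\to\infty$.

Fix a point $x$ at which the locally uniform convergence holds, and consider large $n$ with $x\in Y_n$. At $\zeta=x+i/(2B^2p)$, (2.1) gives $|u|\ge1-1/(2B)$. So $2r_p\ge|u-S_n|\ge1/(3B)$ there. Lemma 3.1(c) gives $\Lambda_p(x)\le C_Bp$. Now center at $S(x)$, which only changes $C_B$.

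Lemma 5.1 applies. Fix $L\ge1$. By (3.4), $\Lambda_p(x+t/p)\le2C_Bp$ for $|t|\le L$ and large $n$. Lemma 3.3 applies with $\tau_k=\Lambda_k(x)$, $\lambda_k=\tau_{k+1}-\tau_k=o(p)$ and $y=L/p$, its hypothesis holding with constant $2$. With (3.4), it shows that for every nonradial monomial $g$,

$$\limsup_n\frac1{2L}\int_{-L}^L\Big|\frac1p\sum_{k<p}(\lambda g)\big(a_k(x+t/p)\big)\Big|\,dt\le C\sqrt{C_B/L}.$$

By (3.2), $f_k[\mu_n](x+t/p)=f(x)\,\Pi(a_k(x+t/p))$. Lemma 3.2 therefore gives

$$\limsup_n\ \mathbf 1_{Y_n}(x)\,\frac1{2L}\int_{-L}^L\big(f(x)-\bar f_p[\mu_n](x+t/p)\big)_+dt\le f(x)\big(2C_B\varepsilon+C_{B,\varepsilon}L^{-1/2}\big).$$

The average over $t$ is always at most $f(x)$. Integrate in $x$, using Fatou's lemma and the continuity of translation in $L^1$. This gives

$$\limsup_n\int\big(f-\bar f_p[\mu_n]\big)_+dm\le\omega(B)+2C_B\varepsilon+C_{B,\varepsilon}L^{-1/2}.$$

Let $L\to\infty$, then $\varepsilon\to0$, then $B\to\infty$. The integral on the left is half the $L^1$ distance. □

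## 6. Consistency of $\bar f_p[\hat\mu_n]$

Let $X_1,X_2,\dots$ be independent with law $\mu=f\,dm$, and let $\hat\mu_n=n^{-1}\sum_{j\le n}\delta_{X_j}$. The observations are distinct almost surely, so the estimator is defined for $1\le p<n$.

**Theorem 6.1.** *Let $f$ be any density. With probability one,*

$$\|\bar f_{p_n}[\hat\mu_n]-f\|_1\to0$$

*simultaneously for all sequences with $p_n\to\infty$ and $p_n/n\to0$. In particular, such orders may be chosen from the data.*

**Proof.** Let $\Delta_n(y)=\|\operatorname{Re}(F_n-F)(\cdot+iy)\|_1$. It is nonincreasing in $y$. Parseval's identity gives

$$\mathbb E\,\Delta_n(y)\le\Big(n^{-1}\sum_{l\in\mathbb Z}e^{-2|l|y}\Big)^{1/2}=(n^{-1}\coth y)^{1/2}.$$

Changing one observation changes $\Delta_n(y)$ by at most $2/n$. The bounded differences inequality (McDiarmid (1989)) gives $\mathbb P(\Delta_n-\mathbb E\Delta_n>t)\le e^{-nt^2/2}$. So, almost surely, $\limsup_n\Delta_n(j/n)\le j^{-1/2}$ for every integer $j\ge1$.

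On this event $\Delta_n(y/p_n)\to0$ whenever $y>0$ and $p_n/n\to0$. If also $p_n\to\infty$, then $\operatorname{Re}F(\cdot+iy/p_n)\to f$ in $L^1$. Conditions B hold, and Theorem 5.2 applies. □

**Theorem 6.2.** *Let $1\le p_n<n$ be nonrandom, and suppose that $\|\bar f_{p_n}[\hat\mu_n]-f\|_1\to0$ in probability. Then $p_n/n\to0$. If $f$ is not uniform, then also $p_n\to\infty$.*

**Proof.** Suppose that $p_n\ge\kappa n$ along a subsequence. Take $0<\varepsilon<\kappa$ and $q=\lfloor\varepsilon n\rfloor$. Let $K_q$ be the Fejér kernel of degree $q-1$, and put $Z=K_q*(\hat\mu_n-\mu)$. Since $K_q*f_k[\hat\mu_n]=K_q*\hat\mu_n$ for $k\ge q$,

$$\|\bar f_p[\hat\mu_n]-f\|_1\ge\|Z\|_1-2q/p .$$

We have $0\le K_q\le q$, and $K_q\ge cq$ on $[-1/q,1/q]$. At a Lebesgue point $x$ with $f(x)>0$, the variance $s^2$ of $Z(x)$ is therefore eventually at least $c\,\varepsilon f(x)$. Also $\mathbb EZ(x)^4\le3s^4+\varepsilon^2s^2$. By Hölder's inequality, for large $n$,

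$$\mathbb E|Z(x)|\ge s^2(3s^2+\varepsilon^2)^{-1/2}\ge c\sqrt\varepsilon\,\min(f(x),1).$$

By Fatou's lemma, the expected $L^1$ error has limit inferior at least $c\sqrt\varepsilon\int\min(f,1)\,dm-2\varepsilon/\kappa$ along the subsequence. This is positive for small $\varepsilon$. The error is bounded by $2$, so it cannot tend to zero in probability.

Now suppose that $f$ is not uniform and that $p_n=p$ along a subsequence. The estimator then tends to $\bar f_p[\mu]$. Let $j\ge1$ be the first index at which $f$ has a nonzero Fourier coefficient. Then $f_k[\mu]\equiv1$ for $k<j$, so the $j$th coefficient of $\bar f_p[\mu]$ is $(1-j/p)_+$ times that of $f$. Hence $\bar f_p[\mu]\ne f$. □
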